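# Maximum Likelihood with an $\ell_1$ Constraint is Nearly Minimax for Every Bounded Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider density estimation from $n$ i.i.d. observations when the log-density, relative to a reference density, is a combination of $p$ dictionary terms bounded by one, with coefficients of $\ell_1$ norm at most $V\ge1$. The familiar risk bound of order $V\sqrt{(\log p)/n}$ describes the worst dictionary. We prove that, for every dictionary and reference density, the constrained maximum likelihood estimator has squared Hellinger risk within a factor $C\log^2(2nV)\log(2p)$ of the minimax risk of that particular model. The result extends to any exponential family restricted to a polytope inside its natural parameter space, with $p$ replaced by the number of vertices and $V^2$ by a bound on the Fisher information. When the minimax risk is below a universal constant, the minimax Kullback risk and the minimax coding regret per observation are also within this factor of the minimax risk plus $1/n$. The main step is a finite sample minimax lower bound obtained from the Fisher information at a single point.

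## I. INTRODUCTION

The minimum description length principle explains the accuracy of a penalized likelihood estimator by exhibiting a short code for the data. Barron and Luo [1], building on [2] and [3], did this for the $\ell_1$ penalty. They represent a log-density by terms sampled at random from a dictionary of size $p$. For targets of $\ell_1$ norm $V$ they obtain a risk of order $V\sqrt{(\log p)/n}$.

That bound is the same for all dictionaries and reference densities. The terms may be strongly correlated, or may vary only where the model puts little mass, and then far smaller risk is possible. So a basic question remains. Does $\ell_1$ regularized likelihood find the best rate for the dictionary actually in use, and does a code that names a few terms compress nearly as well as any code? We show that both answers are yes, up to logarithmic factors, the second whenever the model can be estimated to a fixed small accuracy.

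Let $p_0$ be a positive reference density on a measurable space, and put
$$\psi(f)=\log\int p_0e^f,\qquad p_f=p_0e^{f-\psi(f)}.$$
The model $\mathcal F$ is the convex hull of real functions $\phi_1,\dots,\phi_N$, called its vertices. We assume that $\psi$ is finite on a neighborhood of $\mathcal F$ in the linear span of the vertices. We let $V\ge1$ be any number for which
$$\mathrm{Var}_f(f'-f'')\le4V^2\quad\text{for all }f,f',f''\in\mathcal F,\tag{1.1}$$
where the variance is taken under $p_f$. Throughout,
$$L=\log(2nV).$$
Logarithms are natural, and $c,C$ denote positive universal constants that may change from line to line.

The leading example is the $\ell_1$ ball $\mathcal F_V=\{\sum_h\theta_hh:\|\theta\|_1\le V\}$ of a dictionary of $p$ functions with $|h|\le1$. It has $N=2p$ vertices and satisfies (1.1). Ising models at any temperature, with $\ell_1$ bounded couplings, are of this form. Unbounded terms are also allowed. For instance, the centered Gaussian densities with precision matrices in a polytope of positive definite matrices satisfy our assumptions.

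The data $\underline X=(X_1,\dots,X_n)$ are i.i.d., and $p_f(\underline X)=\prod_ip_f(X_i)$. We write $D$ for the Kullback divergence and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $H^2\le\min\{D,2\}$. The minimax risk is
$$R_n=\inf_{\hat p}\sup_{f\in\mathcal F}E_fH^2(p_f,\hat p),$$
where the infimum is over all estimators. For $\mathcal F_V$ we denote it by $R_n(V)$.

*Theorem 1.1:* Let $\mathcal F$ be as above. Let $\hat f\in\mathcal F$ be any estimator for which $\log p_{\hat f}(\underline X)$ is within $1$ of its maximum over $\mathcal F$. For every $n\ge1$ and every density $p^*$ of the observations,
$$EH^2(p^*,p_{\hat f})\le6\inf_{f\in\mathcal F}D(p^*\|p_f)+CL^2\log(2N)\,R_n.$$

*Corollary 1.2:* For every dictionary of $p$ functions bounded by one, every $p_0$ and every $V\ge1$, maximum likelihood over $\mathcal F_V$ satisfies
$$\sup_{f\in\mathcal F_V}E_fH^2(p_f,p_{\hat f})\le C\log^2(2nV)\log(2p)\,R_n(V).$$

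Section IV gives penalized versions, including one that does not need $V$. It also shows that the factor $\log(2N)$ in Theorem 1.1 cannot be replaced by any smaller power of it. We do not know the best power of $L$.

The proof also identifies the rate. Define the *resolvable dimension* $m_n$ as the largest $m\ge0$ for which there are functions $f_0,g_1,\dots,g_m$ such that

- $f_0+\sum_jx_jg_j$ lies in $\mathcal F$ for all $x\in[-1,1]^m$, and
- all eigenvalues of the covariance matrix of $(g_1,\dots,g_m)$ under $p_{f_0}$ are at least $4/n$.

Then $m_n\le N-1$. Note that the Fisher information is examined only at the center of the cube.

Let $R_n^{KL}$ be the minimax risk for the loss $D(p_f\|\hat p)$. Let
$$\Gamma_n=\log\int\sup_{f\in\mathcal F}p_f(\underline x),$$
which is the minimax regret for coding arbitrary sequences [4].

*Theorem 1.3:* There is a universal $c_0>0$ such that, for every $\mathcal F$ as above and every $n\ge1$,
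$$c_0\min\Big\{1,\frac{m_n}{nL}\Big\}\le R_n\le R_n^{KL}\le\frac{\Gamma_n}n\le C\,\frac{(m_n+1)L\log(2N)}n.$$
The last bound is achieved by a two-stage code whose first stage names at most $2m_n+2$ vertices and their rounded weights. In particular,
$$\frac{\Gamma_n}n\le CL^2\log(2N)\Big(R_n+\frac1n\Big)\qquad\text{whenever }R_n<c_0.\tag{1.2}$$

The closest earlier result that we know concerns Gaussian regression. L. Zhang [5] constructed an estimator within a factor $O(\log p)$ of the minimax risk over an $\ell_1$ ball, for every design. There the Fisher information is constant and the problem is Euclidean. For log-densities the information can change by a factor exponential in $V$ across the model. Moreover, a large variance may come from an event too rare to be observed, in which case it says nothing about the difficulty of estimation nearby.

The classical analyses of log-density models [6], [7] avoid these effects by treating a bound on the log-density as a constant. Converting Hellinger risk to Kullback risk through such a bound, as in [1, Corollary 1.2], already costs a factor of order $V$. The results of [1], [8], [9], [10], [11] are upper bounds, without a matching lower bound for each model. Over general classes maximum likelihood can miss the minimax rate by a power of $n$ [12], even for convex sets of Gaussian means [13]. To our knowledge, near optimality for every polytope in an exponential family has not been shown before.

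Section II proves the lower bound on $R_n$. Section III constructs the code. Section IV deduces the risk bounds.

## II. Minimax lower bound from the Fisher information at one point

Consider a cube of functions $f_x=f_0+\sum_{j=1}^mx_jg_j$, $x\in(-1,1)^m$, with $\psi(f_x)$ finite on a neighborhood of the closed cube. Let $\rho_t$ be its minimax squared Hellinger risk with $t$ observations. The Hessian $I(x)$ of $\psi(f_x)$ is the covariance matrix of the $g_j$ under $p_{f_x}$.

The center of the cube may be a poor place to construct a lower bound, for the reason just given. We therefore move to a point where a weighted determinant of the information is nearly maximal. Maximality will force the model to behave there much like a Gaussian one.

**Choice of the point.** Let $b(s)=-\log(1-s)-\log(1+s)$, so that
$$b''(s)=(1-s)^{-2}+(1+s)^{-2}\ge2.$$
For $A\subset\{1,\dots,m\}$ let $I_A$ be the corresponding principal submatrix of $I$, and put
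$$J_A(x)=\frac{\det I_A(x)}{\prod_{j\in A}b''(x_j)},\qquad a_j=\max_{|A|=j}\,\sup_xJ_A(x),$$
with $J_\emptyset=a_0=1$. The $a_j$ are finite. Let $d(t)$ be the largest $j$ that maximizes $t^ja_j$. It is nondecreasing in $t$. We first prove, for integers $t$, that
$$\rho_t\ge c\,d(t)/t\qquad\text{if }1\le d(t)\le t.\tag{2.1}$$

Write $d=d(t)$ and $r=d/t\le1$. Choose $A$ of size $d$ and a point $\bar x$ with $J_A(\bar x)\ge a_d/2$. Freeze the coordinates outside $A$ at their values in $\bar x$, and from now on regard $x$ and $\bar x$ as points of $(-1,1)^d$. The matrix $\bar I=I_A(\bar x)$ is nonsingular, since $t^da_d\ge1$. Define
$$U(x)=t\psi(f_x)+\sum_{j\in A}b(x_j)-\xi\cdot x-\kappa,$$
with $U=\infty$ outside the open cube.

Choose $\xi$ so that the density $\pi=e^{-U}/Z$, where $Z=\int e^{-U}$, has mean $\bar x$. This is possible because exponential tilting of a boundedly supported density can place its mean at any interior point of the support. Choose $\kappa$ so that $\min U=0$, and let $x^0$ be the minimizer.

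Expanding a determinant in principal minors and using the choice of $d$, we get
$$\det\nabla^2U(x)=\prod_{j\in A}b''(x_j)\sum_{A'\subset A}t^{|A'|}J_{A'}(x)\le2^{d+1}\det(t\bar I)\prod_{j\in A}\frac{b''(x_j)}{b''(\bar x_j)}.\tag{2.2}$$

We use the following standard fact twice. Suppose $W:\mathbb R^d\to[0,\infty]$ is convex with minimum zero and $0<\int e^{-W}<\infty$. Then
$$\int We^{-W}\le d\int e^{-W}.\tag{2.3}$$
Indeed, with the minimizer at the origin, $\lambda W(y/\lambda)\le W(y)$ for $\lambda\ge1$. Hence $\int e^{-\lambda W}\ge\lambda^{-d}\int e^{-W}$, and we take the right derivative at $\lambda=1$.

**A sublevel set has large volume.** Let $K=\{U\le d\}$. This is a convex body with $x^0$ in its interior. By (2.3) and Jensen's inequality it contains $\bar x$.

For $x\in K$, let $z$ range over the $2d$ ratios $(1\pm x_j)/(1\pm x_j^0)$. Since $\nabla U(x^0)=0$ and $\psi$ is convex,
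$$\sum_z(z-1-\log z)\le U(x)\le d.$$
Because $|\log z|\le1+(z-1-\log z)$, we have $\sum_z|\log z|\le3d$. Thus $\prod_jb''(x_j)$ is within a factor $e^{6d}$ of its value at $x^0$. The same is true at $\bar x$, so (2.2) gives
$$\det\nabla^2U\le C^d\det(t\bar I)\quad\text{on }K.$$

Let $K^\circ=\{v:v\cdot(x-x^0)\le1\text{ for all }x\in K\}$. For $v\in dK^\circ$, the function $U(x)-v\cdot(x-x^0)$ vanishes at $x^0$ and is nonnegative on the boundary of $K$. It therefore has an interior minimizer, at which $\nabla U=v$. So $dK^\circ\subset\nabla U(K)$, and
$$d^d\,\mathrm{vol}(K^\circ)\le\int_K\det\nabla^2U\le C^d\det(t\bar I)\,\mathrm{vol}(K).$$

The Bourgain–Milman inequality [14] states that $\mathrm{vol}(K)\,\mathrm{vol}(K^\circ)\ge(c/d)^d$ for every convex body in $\mathbb R^d$ and its polar about an interior point. (The general case follows from the symmetric one, applied to $K-K$, whose volume is at most $4^d\mathrm{vol}(K)$ by [15].) Consequently
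$$Z\ge e^{-d}\,\mathrm{vol}(K)\ge c^d\det(t\bar I)^{-1/2}.\tag{2.4}$$

**A symmetric set about $\bar x$ has large volume.** The average of two independent draws from $\pi$ has mean $\bar x$ and density
$$\omega(x)=2^dZ^{-2}\int e^{-U(x+y)-U(x-y)}\,dy,$$
which is log-concave by Prékopa's theorem [16]. Convexity of $U$ and (2.3) give $\int\omega U\le d$. By Jensen's inequality and $D(\omega\|\pi)\ge0$,
$$\log\omega(\bar x)\ge\int\omega\log\omega\ge\int\omega\log\pi\ge-d-\log Z.$$

Put $W(y)=U(\bar x+y)+U(\bar x-y)-2U(\bar x)$. As $U(\bar x)\ge0$, the last display yields $\int e^{-W}\ge(2e)^{-d}Z$. By (2.3) and Markov's inequality, the set $M=\{W\le2d\}$ carries at least half of this integral. Since $e^{-W}\le1$, (2.4) gives
$$\mathrm{vol}(M)\ge c^d\det(t\bar I)^{-1/2}.\tag{2.5}$$

**On this set, variance is visible in Hellinger distance.** Let $P$ have density $p_{f_{\bar x}}$, and let $E$ denote expectation under $P$. For $y\in M$ put
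$$g_y=\sum_{j\in A}y_j(g_j-Eg_j),\qquad\beta(y)=\log Ee^{g_y}\ge0.$$
Since $b$ is convex, $\beta(y)+\beta(-y)\le W(y)/t\le2r$. Therefore
$$2E(\cosh g_y-1)=(e^{\beta(y)}-1)+(e^{\beta(-y)}-1)\le e^{2r}-1\le7r.\tag{2.6}$$

Let $P_y$ be the member of the model with parameter $\bar x+y/2$. Its log-density relative to $P$ is $u_y=g_y/2-\beta(y/2)$, where $0\le\beta(y/2)\le r$. Convexity of $s\mapsto\beta(sy)$ gives $\int(g_y/2)\,dP_y\le\beta(y)-\beta(y/2)$. Hence
$$D(P_y\|P)\le\beta(y)\le2r.\tag{2.7}$$

For $y,y'\in M$ write $\Delta=u_y-u_{y'}$, $u=\min\{u_y,u_{y'}\}$ and $v=\max\{|g_y|,|g_{y'}|\}$. The mean value theorem gives $H^2(P_y,P_{y'})\ge\frac14E\Delta^2e^u$. Also $|\Delta|\le v+r$ and $-u\le1+v/2$, so
$$\Delta^2e^{-u}\le2e\,(v^2+r^2)e^{v/2}\le C(r+\cosh v-1).$$
By (2.6), $E\Delta^2e^{-u}\le Cr$. The Cauchy–Schwarz inequality now shows that
$$H^2(P_y,P_{y'})\ge\frac{(E\Delta^2)^2}{4E\Delta^2e^{-u}}\ge\frac cr\Big[(y-y')^T\bar I\,(y-y')\Big]^2\tag{2.8}$$
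for $y\ne y'$. The last step uses $E\Delta^2\ge\mathrm{Var}\,\Delta=\frac14(y-y')^T\bar I(y-y')$.

**The testing problem.** Take a maximal subset of $M$ whose points satisfy $(y-y')^T\bar I(y-y')\ge\delta^2r$ pairwise. The corresponding ellipsoids about these points cover $M$, and each has volume at most $(2\pi e\delta^2)^{d/2}\det(t\bar I)^{-1/2}$. By (2.5), a small universal $\delta$ makes the number of points at least $e^{6d}$.

By (2.8), the resulting distributions are separated by $cr$ in squared Hellinger distance. By (2.7), the mutual information between a uniformly chosen point and $t$ observations is at most $2rt=2d$. Fano's inequality shows that every test errs with probability at least
$$1-\frac{2d+\log2}{6d}\ge\frac12.$$
Applying this to the test that selects the distribution nearest to a given estimator proves (2.1).

It remains to treat $d(n)>n$. Let $t$ be the first of $2n,4n,\dots$ with $d(t)\le t$, which exists because $d(t)\le m$. Then $d(t)\ge d(t/2)>t/2$, so $\rho_n\ge\rho_t\ge c/2$.

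Finally, take a cube realizing $m=m_n\ge1$, and put $d=d(n)$. Each $g_j$ is half a difference of members of $\mathcal F$. So (1.1) and Hadamard's inequality give $a_j\le V^{2j}$. As $b''(0)=2$,
$$2^m\le n^ma_m\le n^da_d\le(nV^2)^d\le e^{2Ld},$$
and hence $d\ge m_n/(3L)$. We have proved the following.

*Theorem 2.1:* Every cube as above satisfies $\rho_n\ge c\min\{1,d(n)/n\}$ for all $n\ge1$. Consequently every model of Section I satisfies $R_n\ge c_0\min\{1,m_n/(nL)\}$.

For an unconstrained family the factor $L$ disappears. Replace bounded terms $g_j$ by $sg_j$. Then $a_j=O(s^{2j})$, while $a_m\ge s^{2m}2^{-m}\det I(0)$, with $I(0)$ computed for the original terms. If $I(0)$ is nonsingular, then $d(n)=m$ for large $s$.

*Corollary 2.2:* Let $g_1,\dots,g_m$ be bounded, with nonsingular covariance under $p_0$. The exponential family that they span has minimax squared Hellinger risk at least $c\min\{1,m/n\}$ for every $n\ge1$, with $c$ universal.

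The geometric tools above are borrowed. The inclusion $dK^\circ\subset\nabla U(K)$ is Alexandrov's argument for the Monge–Ampère equation; see [17]. Klartag [18] combined the Hessian determinant of a log-Laplace transform with the Bourgain–Milman inequality in work on the slicing problem. The symmetrization step is a form of an inequality of Milman and Pajor [19], proved by entropy in the manner of [20].

## III. Sparse representers for log-densities

We now show that about $m_n$ vertices suffice to represent any member of $\mathcal F$. As in [1], the representer may depend on the data. In place of independent sampling, we obtain it by minimizing the criterion with a concave penalty added. If many weights survive, the second order condition at the minimum exhibits a cube that is too large.

Let $Q$ be any probability measure under which the vertices are integrable, and put $G(f)=\psi(f)-\int f\,dQ$. Then
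$$G(\tilde f)-G(f)=\int\log\frac{p_f}{p_{\tilde f}}\,dQ.$$
The second derivative of $G$ at $f$ in a direction $g$ is $\mathrm{Var}_f(g)$. Set $k=2m_n+2$.

**Merging small weights.** Suppose that $f=(1-\sigma)f'+\sigma\sum_i\alpha_ie_i$, where $f'$ and the $e_i$ lie in $\mathcal F$, $0\le\sigma\le1$, and $\alpha$ is a probability vector. Then for some $i$ with $\alpha_i>0$,
$$G\big((1-\sigma)f'+\sigma e_i\big)\le G(f)+2\sigma^2V^2.\tag{3.1}$$
To see this, draw $i$ from $\alpha$ and expand $G$ about $f$. The linear term has mean zero, and (1.1) bounds the remainder.

**From $2k$ terms to $k$ terms.** Let $f$ be a convex combination of $e_1,\dots,e_s\in\mathcal F$, with $s\le2k$. Write $f_w=\sum_iw_ie_i$, put $\tau=1/(4knV)$, and let $w$ minimize
$$G(f_w)+\frac{16}n\sum_{i=1}^s\log\Big(1+\frac{w_i}\tau\Big)$$
over probability vectors. By concavity, the sum of logarithms always lies between $0$ and $2k\log(1+2nV)\le4kL$. Comparison with the weights of $f$ gives
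$$G(f_w)\le G(f)+64kL/n.$$

Call $i$ heavy if $w_i\ge\tau$. We claim that at most $k-1$ indices are heavy. Otherwise there are $k/2=m_n+1$ disjoint pairs $(i_j,i_j')$ of heavy indices, labeled so that $w_{i_j}\le w_{i_j'}$. Put
$$g_j=w_{i_j}\,(e_{i_j}-e_{i_j'}).$$
For $x\in[-1,1]^{k/2}$ we can write $f_w+\sum_jx_jg_j=f_{w+v}$, where $v_{i_j}=-v_{i_j'}=x_jw_{i_j}$ and the other entries of $v$ vanish. Both $w+v$ and $w-v$ are probability vectors, so this cube lies in $\mathcal F$.

The second derivative of the penalized criterion in the direction $v$ is nonnegative at its minimum. Hence
$$\mathrm{Var}_{f_w}\Big(\sum_jx_jg_j\Big)\ge\frac{16}n\sum_i\frac{v_i^2}{(w_i+\tau)^2}\ge\frac4n\sum_jx_j^2.$$
This contradicts the definition of $m_n$, and the claim follows.

The remaining indices have total weight $\sigma\le2k\tau=1/(2nV)$. Use (3.1) to merge them into one. We obtain a convex combination of at most $k$ of the $e_i$ at which $G$ is at most $G(f)+65kL/n$.

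**Iteration.** Suppose that $f$ uses at most $k2^j$ vertices, with $j\ge1$. Divide them into at most $2k$ groups of at most $2^{j-1}$ vertices each. Let $e_i$ be the weighted average of the $i$th group, with the weights it has in $f$. The preceding step retains at most $k$ groups, and so at most $k2^{j-1}$ vertices. After at most $\log_2N$ steps, at most $k$ vertices remain, and $G$ has increased by at most $65kL(\log_2N)/n$.

**Rounding.** Let $T=\lceil2knV\rceil$, and round each remaining weight down to a multiple of $1/T$. The weight removed is itself a multiple of $1/T$ and is at most $1/(2nV)$. By (3.1), it can be given to one of the same vertices at a cost of at most $1/n$.

Let $\tilde{\mathcal F}$ consist of all convex combinations of at most $k$ vertices with weights that are multiples of $1/T$. This set does not depend on $f$ or $Q$. Since $k\le2N$,
$$\log|\tilde{\mathcal F}|\le k\log\big(N(T+1)\big)\le k\big(L+2\log(2N)\big).$$
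These bounds establish the next result.

*Theorem 3.1:* For a model as in Section I, let $B_n=C(m_n+1)L\log(2N)$. There is a set $\tilde{\mathcal F}\subset\mathcal F$ with $\log|\tilde{\mathcal F}|\le B_n$, each of whose members uses at most $2m_n+2$ vertices, with the following property. For every $f\in\mathcal F$, and every probability measure $Q$ under which the vertices are integrable, some $\tilde f\in\tilde{\mathcal F}$ satisfies
$$\int\log\frac{p_f}{p_{\tilde f}}\,dQ\le\frac{B_n}n.$$

Taking $Q$ with density $p_f$ shows that $\tilde{\mathcal F}$ is a Kullback cover of the model. Taking $Q$ to be the empirical measure shows that, on every sequence, the two-stage code based on $\tilde{\mathcal F}$ has regret at most $2B_n$. In particular,
$$\sup_fp_f(\underline x)\le e^{B_n}\sum_{\tilde f}p_{\tilde f}(\underline x),\qquad\text{so}\qquad\Gamma_n\le2B_n.$$

To finish Theorem 1.3, let $q(\underline x)=e^{-\Gamma_n}\sup_fp_f(\underline x)$. Then $D(p_f^n\|q)\le\Gamma_n$ for every $f\in\mathcal F$. As in [7], average the $n$ successive predictive densities of $q$. By the chain rule and convexity, this estimator has Kullback risk at most $\Gamma_n/n$. Thus $R_n\le R_n^{KL}\le\Gamma_n/n$. Theorem 2.1 supplies the remaining inequality. If $R_n<c_0$, it gives $m_n\le nLR_n/c_0$, and (1.2) follows.

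The logarithmic penalty is a familiar device for producing sparse solutions [21]. Halving the support by grouping is used in the recombination method of Litterer and Lyons [22].

## IV. Risk of $\ell_1$ constrained and $\ell_1$ penalized likelihood

For log-densities the passage from a code to a risk bound is short. The Bhattacharyya divergence $d_B(f,f')=-2\log\int\sqrt{p_fp_{f'}}$ is at least $H^2(p_f,p_{f'})$. It equals $\psi(f)+\psi(f')-2\psi((f+f')/2)$. Consequently, for all data,
$$n\,d_B(f,f')=\log\frac{p_f(\underline X)}{p_{f'}(\underline X)}+2\log\frac{p_{(f+f')/2}(\underline X)}{p_f(\underline X)}.\tag{4.1}$$
In the language of [1], the discrepancy at $f'$ is twice a log-likelihood ratio at the midpoint.

**Proof of Theorem 1.1.** Fix $f\in\mathcal F$ with $D(p^*\|p_f)<\infty$, and apply (4.1) with $f'=\hat f$. The midpoint lies in $\mathcal F$, so
$$n\,d_B(f,\hat f)\le1+2\Gamma_n+2\log\frac{q(\underline X)}{p_f(\underline X)}.$$
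The last logarithm has expectation at most $nD(p^*\|p_f)$. Since $H^2(p^*,p_{\hat f})\le2D(p^*\|p_f)+2d_B(f,\hat f)$, we obtain
$$EH^2(p^*,p_{\hat f})\le6D(p^*\|p_f)+\frac{4\Gamma_n+2}n.$$
If $R_n<c_0$, then (1.2) gives the theorem with $R_n+1/n$ in place of $R_n$. If $R_n\ge c_0$, the theorem holds because $H^2\le2$.

To remove the term $1/n$, let $\delta$ now be the Hellinger diameter of the model. By continuity along a segment, two members are at squared distance $h^2=\min\{\delta^2,1/n\}$. Their $n$-fold products have affinity $(1-h^2/2)^n\ge1/2$, so the minimum of the two product densities integrates to at least $1/8$. Le Cam's two-point argument gives $R_n\ge h^2/32$.

If $\delta^2\ge1/n$, this absorbs the term $1/n$. Otherwise
$$H^2(p^*,p_{\hat f})\le2D(p^*\|p_f)+2\delta^2\le2D(p^*\|p_f)+64R_n.$$
This completes the proof of Theorem 1.1 and Corollary 1.2.

**Penalties.** Return to a dictionary of $p$ functions bounded by one. Write $f_\theta=\sum_h\theta_hh$, and let $\Gamma_n(v)$ be the minimax regret of $\mathcal F_v$. Suppose that the data have density $p^*=p_{f_{\theta^*}}$, with $\|\theta^*\|_1\le V$ and $V\ge1$.

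To adapt to $V$, define the nonnegative, nondecreasing function
$$\ell(v)=\Gamma_n(\lceil nv\rceil/n)+2\log(\lceil nv\rceil+2).$$
It depends only on the dictionary, $p_0$ and $n$. Mix the minimax codes for the radii $j/n$, $j\ge0$, with weights $(j+2)^{-2}$. The result is a subprobability density $\bar q$ with $p_{f_\theta}(\underline x)\le e^{\ell(\|\theta\|_1)}\bar q(\underline x)$ for all $\theta$.

Let $\hat\theta$ minimize $\log1/p_{f_\theta}(\underline X)+2\ell(\|\theta\|_1)$ to within $1$. At the midpoint of $\hat\theta$ and $\theta^*$, the value of $\ell$ is at most $\ell(\|\hat\theta\|_1)+\ell(V)$. So (4.1) gives
$$n\,d_B(f_{\theta^*},f_{\hat\theta})\le1+4\ell(V)+2\log\frac{\bar q(\underline X)}{p^*(\underline X)},$$
and the last term has nonpositive expectation. Every member of $\mathcal F_{V+1/n}$ is uniformly within $1/n$ of a member of $\mathcal F_V$. Hence $\Gamma_n(V+1/n)\le\Gamma_n(V)+2$, and the risk is at most $C(\Gamma_n(V)+L)/n$.

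For a linear penalty, take
$$\lambda=\big(\Gamma_n(2V)+\log n+1\big)/V.$$
By Markov's inequality, with probability at least $1-1/n$,
$$\sup_{f\in\mathcal F_{2V}}\log\frac{p_f(\underline X)}{p^*(\underline X)}\le\Gamma_n(2V)+\log n.$$
On this event the convex criterion $\log1/p_{f_\theta}(\underline X)+\lambda\|\theta\|_1$ is larger everywhere on $\{\|\theta\|_1=2V\}$ than at $\theta^*$. Minimizers therefore exist and have norm below $2V$. For any of them, (4.1) gives
$$n\,d_B(f_{\theta^*},f_{\hat\theta})\le\lambda V+2\big(\Gamma_n(2V)+\log n\big).$$
The complementary event contributes at most $2/n$ to the Hellinger risk, however the estimator is defined there.

Applying (1.2) to both estimators, or $H^2\le2$ when the relevant minimax risk is at least $c_0$, we reach the following conclusion.

*Theorem 4.1:* Consider any dictionary of $p$ functions bounded by one, and any $p_0$. The estimator with penalty $2\ell(\|\theta\|_1)$ satisfies, simultaneously for all $V\ge1$,
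$$\sup_{f\in\mathcal F_V}E_fH^2(p_f,p_{f_{\hat\theta}})\le C\log^2(2nV)\log(2p)\Big(R_n(V)+\frac1n\Big).$$
For a given $V\ge1$, the estimator with the linear penalty $\lambda\|\theta\|_1$ above satisfies the same bound with $R_n(2V)$ in place of $R_n(V)$.

**The number of vertices matters.** Let $p_0$ be uniform on the pairs $(s,i)\in\{-1,1\}\times\{1,\dots,S\}$, where $S=\lceil6ne^{3n}\rceil$. Take as vertices the zero function and
$$\phi_j(s,i)=s+3n\,1\{i=j\},\qquad j=1,\dots,S.$$
For $f=\sum_jw_j\phi_j$, with $a=\sum_jw_j\le1$, the coordinates $s$ and $i$ are independent, and
$$\psi(f)=\log\cosh a+\log\Big(\frac1S\sum_je^{3nw_j}\Big).$$

The average inside the last logarithm is at most $1+e^{3n}/S$. So the law of $i$ is always within $1/(6n)$ of uniform in total variation. Estimating that law by the uniform one, and the law of $s$ by its empirical distribution, shows that $R_n\le2/n$.

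On the other hand, if the index $j$ has been observed, the derivative of the log-likelihood in $w_j$ is at least
$$-2n+3n-3n^2e^{3n}/S>0.$$
Every maximum likelihood estimate therefore has $a=1$. At the target $f=0$ its squared Hellinger loss is at least a positive constant.

Here $\log N\le6n$ and we may take $V=3n+1$. The ratio of the maximum likelihood risk to $R_n$ is thus at least $c\log N$, while $L=O(\log\log N)$. Theorem 1.1 is sharp in this example up to the factor $L^2$.

COMMENT ON COMPUTATION: The representers and the cubes are used only in the analysis. The estimator of Theorem 1.1 solves a convex problem over a simplex and requires no knowledge of $m_n$ or $R_n$. By (1.1) and the standard bound for the conditional gradient method [23], $O(nV^2)$ greedy steps bring the log-likelihood within $1$ of its maximum. Each step needs the expectations of the vertices under the current fit. Like the normalizing constants in the greedy pursuit of [1], these may be costly to compute on a large sample space.
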